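# A strict round hierarchy for additive-noise mechanisms, with applications to edge-private graph neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-private graph neural networks usually add noise after every message-passing layer, because the standard sensitivity bound for perturbing only the output is exponential in the depth. That bound concerns one encoder. We prove lower bounds for all encoders.

We study mechanisms that, in each of $R$ adaptive rounds, release an arbitrary function of the whole graph plus independent noise with an arbitrary density. Each release must itself be private, and decoding is unrestricted. For every fixed $L\ge2$, we give a node classification task on $n$-node graphs with high-degree hubs that $L$ layers of perturbed message passing solve under $n^{-\Omega(1)}$-zero-concentrated differential privacy (zCDP). With $L-1$ rounds, the accuracy stays at $1/2+o(1)$ unless the zCDP parameter is $\Omega(\log n)$, the order at which the whole graph can be published.

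We also study label propagation on forests of depth $L$ and fan-out $\Delta$, with $n\ge\Delta^{2L}$. The least pure privacy budget for $R$ rounds is $\min\{\Delta^{\lceil L/R\rceil-1},\log n\}$, up to factors polynomial in $R$. For a single Gaussian round, the least zCDP budget is $\Theta(\min\{\Delta^{L-1},\log n\})$.

## 1 Introduction

In vertical federated learning over graphs, one party holds a sensitive network and sends node embeddings to another party, which holds the labels. Edge-level differential privacy (DP) [1, 2] limits what these embeddings disclose about any single link. There are two common ways to obtain it. *Output perturbation* runs a graph neural network (GNN) and adds noise to the result [3]. *Perturbed message passing* (PMP) adds noise after each aggregation and feeds the noisy values to the next layer [4, 5].

Wu et al. [5] argue for PMP by comparing two upper bounds. Its Rényi privacy cost is linear in the depth $L$. Their bound for output perturbation is exponential in $L$, since one edge can influence exponentially many nodes.

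This comparison does not show that layer-wise noise is needed. The graph holder sees every edge and could use a different encoder, for example a smoothed network or an error-correcting code of unlimited width. It could also use correlated or non-Gaussian noise, and the receiver could decode all nodes jointly. Moreover, PMP is itself a central mechanism, so no lower bound that uses DP alone can separate the two designs.

In this paper, we show that in the worst case none of these choices replaces even one round of noise. Our contributions are as follows.

- **A property of additive noise.** If a noisy release is itself private, changing a few records barely changes how much it reveals about any function of the other records (Lemma 1). General private mechanisms lack this property.
- **A strict hierarchy.** For every fixed $L\ge 2$, PMP privatizes a certain $L$-layer sum-pooling network at a polynomially small budget. Any $L-1$ additive releases need a zCDP budget of order $\log n$ to gain a constant advantage over guessing (Theorem 1). The hard graphs are random layered graphs with hubs.
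- **The trade-off at bounded degree.** For label propagation on sufficiently large forests, we determine the optimal pure DP budget of $R$ rounds up to a factor polynomial in $R$. For one Gaussian round, we determine the optimal zCDP budget up to a constant (Theorem 2). The exponential cost found in [5] is thus unavoidable until it reaches $\log n$.

## 2 Methodology

### 2.1 Preliminaries

The node set $V$ and the node features are public, and the edges are private. Graphs belong to a class $\mathcal G$ that is closed under deleting edges. Two graphs are adjacent if they differ in one edge. Entropy and mutual information are measured in bits, and divergences in nats. The letters $c,C$ denote positive absolute constants that may change between lines.

**Definition 1** (Edge privacy [1, 6]). A mechanism $\mathcal M$ is *$\rho$-zCDP* if $D_\alpha(\mathcal M(G)\|\mathcal M(G'))\le\alpha\rho$ for all $\alpha>1$ and all adjacent $G,G'\in\mathcal G$. It is *$\epsilon$-DP* if $D_\infty(\mathcal M(G)\|\mathcal M(G'))\le\epsilon$ for all such pairs.

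Here $D_\alpha$ is the Rényi divergence. Appendix A collects the standard facts that we use.

**Definition 2** (Additive mechanism). An *$R$-round additive mechanism* draws a seed $T_0=\omega$ independently of the graph. In round $t=1,\dots,R$, it uses the history $T_{t-1}$ to choose, measurably:

- a space $\mathcal Y_t$, which is a Euclidean space or a countable abelian group;
- an encoder $F_t:\mathcal G\to\mathcal Y_t$;
- a density $f_t$ on $\mathcal Y_t$, with respect to Lebesgue or counting measure.

It then draws fresh noise $N_t\sim f_t$ and releases
$$Y_t=F_t(G)+N_t,\qquad T_t=(T_{t-1},Y_t).$$
Its predictions are any function of $T_R$. It has *budget $\rho$* if, for every $t$ and every history, the map $G\mapsto F_t(G)+N_t$ is $\rho$-zCDP. *Pure budget $\epsilon$* is defined in the same way with $\epsilon$-DP.

**Scope of the model** Encoders need not be local, linear, efficient or of bounded width. The noise may be Gaussian, Laplace, $K$-norm [7], discrete or modular, with any correlation between coordinates. Output perturbation and randomized response have $R=1$, and an $L$-layer PMP pass has $R=L$.

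Our lower bounds grant the full budget to every round. Our upper bounds meet the budget for the entire transcript. Appendix C describes what the model excludes.

### 2.2 What additive noise cannot do

A general private mechanism can let one record decide what is learned about the others. It can apply randomized response to that record, then use the result to choose one of two large tables and publish a noisy copy. Changing the record changes the information released about the first table by an amount proportional to the size of the table. The next lemma rules this out for a single additive release.

**Lemma 1** (Stability of information). *Let $A$ have any distribution on a finite set $\mathcal A$, and let $Z$ be a function of $A$. Let $N$ be independent of $A$, with a density as in Definition 2. Put $Y=F(A)+N$ and $Y'=F'(A)+N$. Then*
$$|H(Z\mid Y)-H(Z\mid Y')|\le3\Lambda$$
*in each of the following cases.*

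1. *For every $a$, the laws of $F(a)+N$ and $F'(a)+N$ satisfy $D_\infty\le\epsilon'$ in both directions, and $\Lambda=\epsilon'$.*
2. *For every $a$ and $\alpha>1$, these laws satisfy $D_\alpha\le\alpha\rho'$ in both directions, and $\Lambda=\rho'+2\sqrt{\rho'\ln(2|\mathcal A|+1)}$.*

Neither bound depends on the dimension or the shape of the noise. We will take $A$ to be the edges entering a large layer, and let $F$ and $F'$ differ in the edges of the much smaller layers before it.

### 2.3 A network that needs noise in every layer

Fix $L\ge2$ and an odd integer $r\ge3$. The nodes form layers $V_0,\dots,V_L$ of sizes
$$|V_0|=2r,\qquad m_1=r^{6L},\qquad m_{l+1}=m_l^3,$$
where $m_l=|V_l|$. The number of nodes $n$ lies between $r^{2L3^L}$ and $2r^{2L3^L}$.

Each layer is divided into $r$ equal parts. Each part of $V_0$ has one node with public sign $y_u=+1$ and one with $y_u=-1$. Every node of $V_l$ independently chooses one uniformly random neighbor in each part of $V_{l-1}$. Labels are computed by sum pooling:
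$$y_v=\operatorname{sign}\Big(\sum_{u\in V_{l-1},\,u\sim v}y_u\Big),\qquad v\in V_l .$$
The *accuracy* of a mechanism is the expected fraction of $V_L$ that it labels correctly.

> **Algorithm 1: PMP with scalar embeddings**
>
> 1. Set $\hat y_u=y_u$ for $u\in V_0$.
> 2. For $l=1,\dots,L$ and each $v\in V_l$, release $\sum_{u\in V_{l-1},\,u\sim v}\hat y_u+N_v$ with independent noise $N_v$. Let $\hat y_v$ be its sign.

This is the scheme of [5] in width one, where normalization is the sign function. The only addition is a public mask that selects the active layer.

**Theorem 1** (Round hierarchy). *For every $L\ge2$ and every odd $r\ge3$, the following hold for this task.*

1. *Algorithm 1 with Gaussian noise of variance $\sqrt r$ is $\frac1{2\sqrt r}$-zCDP on all graphs. With Laplace noise of scale $r^{1/4}$, it is $r^{-1/4}$-DP. In both cases its accuracy is at least $1-16\,r^{-1/(2\cdot4^L)}$.*
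2. *Every $(L-1)$-round additive mechanism with budget $\rho\le\frac{\ln r}{8L}$ has accuracy at most $\frac12+\frac C{\sqrt r}$. This holds even if privacy is required only on subgraphs of the graphs that can occur.*

**The cost of one missing round** For fixed $L$, the required budget jumps from $n^{-\Omega(1)}$ to $\Omega(\log n)$. The latter order is optimal: with $\rho=8\ln n$, a single Gaussian release recovers the entire adjacency matrix with probability at least $3/4$.

The separation also holds for growing depth. If $n\to\infty$ with $L\le\frac13\ln\ln n$, the budget and error in part 1 tend to zero, while the threshold in part 2 tends to infinity.

**Noise addition is not universal** Edges can be viewed as the records of an ordinary database. Theorem 1 therefore also shows that no fixed number of private additive releases, followed by post-processing, can simulate every pure DP mechanism at a comparable budget.

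**Why the proof works** Suppose that after $j-1$ rounds the labels of layer $j$ are still nearly uniform. The next encoder can compute these labels. By Lemma 1, however, it conveys almost the same amount of information about layer $j+1$ when the first $j$ layers are replaced by a dummy input.

The modified release does not use the labels of layer $j$, and privacy prevents it from identifying any node's neighbors. It therefore says almost nothing about the labels of layer $j+1$. Each round advances by at most one layer.

### 2.4 The trade-off on sparse graphs

The graphs of Theorem 1 have hubs. We now impose a degree bound, as in [5].

A *layering* consists of public sets $V_0,\dots,V_L$, possibly empty, and public signs on $V_0$. Let $\mathcal G$ be the class of forests with edges only between consecutive layers, in which every node has at most one neighbor in the preceding layer and at most $\Delta$ in the next. A node connected to a root in $V_0$ inherits the sign of that root. A mechanism *solves label propagation* if, on every forest in $\mathcal G$, it labels each such node correctly with probability at least $3/4$.

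Let $\epsilon_R^*$ be the infimum of the pure budgets at which $R$-round additive mechanisms solve this task for every layering with at most $n$ nodes. Let $\rho^*$ be the corresponding infimum of zCDP budgets for one round of Gaussian noise with any nonsingular covariance.

**Theorem 2** (Rounds versus budget). *Let $\Delta,L\ge2$, $1\le R\le L$ and $n\ge\Delta^{2L}$. Put $b=\lceil L/R\rceil-1$. Then*
$$\frac c{R^6}\min\{\Delta^b,\ln n\}\le\epsilon_R^*\le\min\{2\Delta^b\ln(2R),\,4\ln n\},$$
*and*
$$c\min\{\Delta^{L-1},\ln n\}\le\rho^*\le\min\{\Delta^{L-1},\,8\ln n\}.$$

**How often should noise be added?** The upper bounds come from two simple strategies: add noise once every $\lceil L/R\rceil$ layers, or publish a noisy adjacency matrix. Under pure DP, no encoder, noise density or decoder improves on the better of these by more than a factor polynomial in $R$. For Gaussian output perturbation, the possible improvement is at most a constant.

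## 3 Related works

### 3.1 Private graph neural networks

VFGNN [3] perturbs final embeddings, whereas GAP [4] and VESPER [5] perturb each aggregation. Later work improves the dependence on depth by using contractive layers with noise in every layer [8]. These works bound the privacy cost of particular architectures from above. Our question comes from the comparison of layer-wise and output perturbation in [5].

### 3.2 Lower bounds for restricted private mechanisms

Interaction is known to help under local DP [9, 10], and some separations use pointer chasing [11]. Those arguments rely on each party seeing only its own data. Our encoders see all of the data.

In the central model, Edmonds, Nikolov and Ullman [12] characterize mechanisms with data-independent error for linear queries. Asi et al. [13] prove lower bounds for selection from noisy linear aggregates. Leeman and Manurangsi [14] show that adaptive *nonlinear* Gaussian queries give nearly optimal selection, so unrestricted encoders can be powerful. We know of no published round hierarchy that allows both arbitrary encoders and arbitrary noise densities.

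Two ideas in our proofs come from earlier work. Lemma 1 adapts the entropy-continuity argument of Polyanskiy and Wu [15], with privacy supplying the regularity that Gaussian smoothing supplies there. The induction over layers follows the pattern of round lower bounds for pointer chasing [16, 17].

## 4 Conclusion and discussions

The number of noise additions limits what a private mechanism can compute, even when one party holds the entire graph. Some $L$-layer networks need all $L$ rounds. On bounded-degree forests under pure DP, the cost grows exponentially with the number of layers between rounds, until publishing the graph becomes cheaper.

Two questions remain open. We have not determined the bounded-degree trade-off for two or more Gaussian rounds. We also do not know whether Theorem 1 extends to non-Gaussian noise that satisfies only $(\epsilon,\delta)$-DP.

## Appendix A. Some standard tools

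**Privacy** The Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\mathbb E_Q(dP/dQ)^\alpha$. We use the following facts [1, 6].

- *Composition.* Fix two inputs. If release $t$ has $D_\alpha\le e_t$ between them given every history, then the transcript has $D_\alpha\le\sum_te_t$. This includes $\alpha=\infty$.
- *Group privacy.* Along a path of $k$ adjacent inputs, the parameters $\rho$ and $\epsilon$ become $k^2\rho$ and $k\epsilon$.
- *Basic mechanisms.* Shifting $\mathcal N(0,\sigma^2I)$ by $z$ gives $D_\alpha=\alpha\|z\|_2^2/(2\sigma^2)$. Shifting independent Laplace noise of scale $s$ by $z$ gives $D_\infty\le\|z\|_1/s$.
- *Convexity.* The quantity $e^{D_2(P\|Q)}$ is jointly convex and does not increase under post-processing.

**Entropy** Let $H_2$ be the binary entropy function, and let $h(\beta)=H_2((1+\beta)/2)$ be the entropy of a sign with mean $\beta$. The inequalities $|H_2(p)-H_2(q)|\le H_2(|p-q|)$ and $H_2(t)\le2\sqrt t$ give
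$$|h(\beta)-h(\beta')|\le\sqrt{2|\beta-\beta'|}.\tag{1}$$

If $y\in\{\pm1\}^m$ can be predicted from $T$ with accuracy $\frac12+\gamma$, then Fano's inequality and concavity give
$$1-H(y\mid T)/m\ge1-H_2(\tfrac12-\gamma)\ge2\gamma^2.\tag{2}$$

We also use Pinsker's inequality, and the bound $(\ln2)\,I(B;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid B}\|Q)$, which holds for every distribution $Q$.

**Poincaré inequality** Let $X$ be uniform on $\{\pm1\}^m$, and let $X^{(i)}$ be $X$ with coordinate $i$ flipped. Every vector-valued $F$ satisfies
$$\mathbb E\|F(X)-\mathbb EF(X)\|_2^2\le\tfrac14\sum_i\mathbb E\|F(X)-F(X^{(i)})\|_2^2.\tag{3}$$

## Appendix B. Missing proofs

### B.1 Proof of Lemma 1

Let $f$ be the noise density. Put $\delta_a=F'(a)-F(a)$, so that $Y'=Y+\delta_A$. For $f(u)>0$, define
$$\ell(u)=\max\Big\{0,\ \max_{a\in\mathcal A,\ s=\pm1}\ln\frac{f(u)}{f(u+s\delta_a)}\Big\}.$$

**Step 1: $\mathbb E\ell(N)\le\Lambda$.** By translation invariance, the hypotheses bound the divergences from $N$ to $N\pm\delta_a$. In case 1, this gives $\ell(N)\le\epsilon'$ almost surely. In case 2, for every $\lambda>0$,
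$$\mathbb E\Big(\frac{f(N)}{f(N\pm\delta_a)}\Big)^\lambda\le e^{\lambda(1+\lambda)\rho'}.$$
Therefore
$$\mathbb E\ell(N)\le\frac1\lambda\ln\mathbb Ee^{\lambda\ell(N)}\le(1+\lambda)\rho'+\frac{\ln(2|\mathcal A|+1)}\lambda .$$
Optimizing over $\lambda$ proves the claim.

**Step 2: mixtures inherit this bound.** Let $p$ be the density of $Y$. If $p(y)>0$, then for every $a$,
$$\frac{p(y+\delta_a)}{p(y)}\ge\mathbb E\Big[\frac{f(N+\delta_a)}{f(N)}\,\Big|\,Y=y\Big]\ge\exp\big(-\mathbb E[\ell(N)\mid Y=y]\big).$$
The first inequality is Bayes' rule, with terms of posterior weight zero dropped. The second is Jensen's inequality.

This holds for all $a$ at once, so we may substitute $a=A$. It follows that
$$\mathbb E\Big(\ln\frac{p(Y)}{p(Y')}\Big)_+\le\Lambda .$$
Let $p_z$ be the density of $Y$ given $Z=z$, and let $p'$ be the density of $Y'$. Apply the same argument once conditionally on $Z$, and once with $F$ and $F'$ exchanged. This gives
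$$\mathbb E\Big(\ln\frac{p_Z(Y)}{p_Z(Y')}\Big)_+\le\Lambda,\qquad \mathbb E\Big(\ln\frac{p'(Y')}{p'(Y)}\Big)_+\le\Lambda.\tag{4}$$

**Step 3: use the decoder of $Y$ on $Y'$.** Let $q(z\mid y)=\mathbb P(Z=z)\,p_z(y)/p(y)$. For each $a$, the laws of $F(a)+N$ and $F'(a)+N$ are mutually absolutely continuous, so all densities below are almost surely positive. We have
$$\ln\frac{q(Z\mid Y)}{q(Z\mid Y')}=\ln\frac{p_Z(Y)}{p_Z(Y')}+\ln\frac{p'(Y')}{p'(Y)}+\ln\frac{p(Y')}{p'(Y')}+\ln\frac{p'(Y)}{p(Y)}.$$
The last two terms have expectations $-\mathrm{KL}(p'\|p)\le0$ and $-\mathrm{KL}(p\|p')\le0$. By (4), the left side has expectation at most $2\Lambda$.

Now $H(Z\mid Y)=-\mathbb E\log_2q(Z\mid Y)$, and Gibbs' inequality gives $H(Z\mid Y')\le-\mathbb E\log_2q(Z\mid Y')$. Hence
$$H(Z\mid Y')-H(Z\mid Y)\le2\Lambda/\ln2\le3\Lambda .$$
Exchanging $F$ and $F'$ completes the proof. ∎

### B.2 Unknown labels behind unknown pointers

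The next lemma involves no privacy assumption. The coefficient of $\eta$ in its conclusion is exactly one, which keeps the loss in Theorem 2 polynomial in $R$.

**Lemma 2.** *Let $X$ be a finite random variable, and let $\theta\in\{\pm1\}^m$ be a function of $X$. Let $A_1,\dots,A_M\in[m]$ be independent of one another and of $X$, and suppose that the average of their laws is uniform. Put $Z_i=\theta_{A_i}$. For any observation $O$, let $\pi_i$ be the conditional law of $A_i$ given $(O,A_{<i})$, and set*
$$\eta=1-\frac{H(\theta\mid O,A)}m,\qquad \iota=\frac{I(X;O\mid A)}M,\qquad \kappa=\frac1M\sum_i\mathbb E\|\pi_i\|_2^2 .$$
*Then*
$$1-\frac{H(Z\mid O,X)}M\le\eta+C\Big(\iota+\kappa+\frac mM\Big)^{1/4}.$$

*Proof.* Put $\beta_i=\langle\pi_i,\theta\rangle$ and $\bar h=\frac1M\sum_i\mathbb Eh(\beta_i)$.

**Step 1: compare $H(Z\mid O,X)/M$ with $\bar h$.** Let $\pi_i'$ be the law of $A_i$ given $(O,X,A_{<i})$. Since $Z_{<i}$ is a function of $(X,A_{<i})$, the chain rule gives
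$$H(Z\mid O,X)\ge\sum_iH(Z_i\mid O,X,A_{<i})=\sum_i\mathbb Eh(\langle\pi_i',\theta\rangle).$$
Since $A$ and $X$ are independent,
$$\frac1{\ln2}\sum_i\mathbb E\,\mathrm{KL}(\pi_i'\|\pi_i)=I(A;X\mid O)\le I(A,O;X)=\iota M .$$
Pinsker's inequality, (1) and Jensen's inequality now give
$$H(Z\mid O,X)/M\ge\bar h-C\iota^{1/4}.\tag{5}$$

**Step 2: a few posteriors cover $[m]$ evenly.** Note that $1/m\le\kappa\le1$. Put $k=\lceil m\sqrt\kappa\rceil\le2m\sqrt\kappa$. Draw $i_1,\dots,i_k$ uniformly from $[M]$, independently of one another and of everything else. Define
$$\bar\pi=\frac1k\sum_{s=1}^k\pi_{i_s},\qquad \pi^*=\frac1M\sum_i\pi_i,\qquad \hat\pi=\frac1M\sum_ie_{A_i},$$
where $e_u$ is the point mass at $u$. Let $\nu$ be the uniform distribution on $[m]$.

Independent sampling gives $\mathbb E\|\bar\pi-\pi^*\|_2^2\le\kappa/k$ and $\mathbb E\|\hat\pi-\nu\|_2^2\le1/M$. The vectors $e_{A_i}-\pi_i$ are martingale differences for the filtration generated by $(O,A_{\le i})$, each with second moment at most one. Hence $\mathbb E\|\hat\pi-\pi^*\|_2^2\le1/M$. By Cauchy–Schwarz,
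$$\mathbb E\|\bar\pi-\nu\|_1\le\kappa^{1/4}+2\sqrt{m/M}.\tag{6}$$

**Step 3: a small $\bar h$ would compress $\theta$.** Put $\zeta=\sqrt\kappa$. Let $S_s$ be $\beta_{i_s}$ rounded toward zero to a multiple of $\zeta$, and let $S=(S_1,\dots,S_k)$. Then
$$H(S)\le k\log_2(3/\zeta)\le Cm\kappa^{1/4}.$$

Write $O^+=(O,A,i_1,\dots,i_k)$. Using fresh randomness, draw $J$ uniformly from $[k]$ and then draw $U\sim\pi_{i_J}$. Given $(O^+,X,J)$, the sign $\theta_U$ has mean $\beta_{i_J}$. Thus $\mathbb E[\theta_U\mid S_J]$ is within $2\zeta$ of $\beta_{i_J}$, and (1) gives
$$H(\theta_U\mid S_J)\le\bar h+2\kappa^{1/4}.\tag{7}$$

Given $O^+$, the pair $(J,U)$ is independent of $(\theta,S)$, and $U$ has law $\bar\pi$. The entropy of a sign lies in $[0,1]$, so
$$\begin{aligned}
H(\theta_U\mid S_J)&\ge H(\theta_U\mid O^+,S,J,U)\\
&\ge\frac1m\sum_uH(\theta_u\mid O^+,S)-\mathbb E\|\bar\pi-\nu\|_1\\
&\ge\frac{H(\theta\mid O,A)-H(S)}m-\mathbb E\|\bar\pi-\nu\|_1 .
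\end{aligned}$$
With (6) and (7), this gives $\bar h\ge1-\eta-C\kappa^{1/4}-2\sqrt{m/M}$. Combining with (5) proves the lemma when $m\le M$. When $m>M$, it is trivial. ∎

### B.3 One round advances one layer

Both theorems reduce to the following *pointer model*. Fix an odd $r\ge1$ and sizes $m_1\le\dots\le m_{R+1}$, all divisible by $r$. Level $j$ has $m_j$ nodes, divided into $r$ equal parts. The input is $(X_1,\dots,X_{R+1})$, where:

- $X_1$ gives each node of level $1$ a list of $r$ uniform signs;
- $X_{j+1}$ gives each node of level $j+1$ one uniform pointer into each part of level $j$.

All signs and pointers are independent, and we call each of them a *coordinate*. A node of level $1$ is labeled by the majority of its signs. Every later node is labeled by the majority of the labels it points to. Let $y_j\in\{\pm1\}^{m_j}$ be the labels of level $j$.

Consider an $R$-round additive mechanism on this input, with budget $\rho_0$ or pure budget $\epsilon_0$ for a change of one coordinate. Define
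$$\eta_j=1-\frac{H(y_j\mid T_{j-1},X_{>j})}{m_j}.$$
The vector $y_1$ is uniform and independent of $(\omega,X_{>1})$, so $\eta_1=0$. By (2), accuracy $\frac12+\gamma$ on the last level requires $\eta_{R+1}\ge2\gamma^2$.

**Lemma 3.** *For $1\le j\le R$, put $M=rm_{j+1}$ and $K=r(m_1+\dots+m_j)$. Then*
$$\eta_{j+1}\le r\Big[\eta_j+C\Big(\bar\iota+\bar\kappa+\frac{m_j}M\Big)^{1/4}+\frac{3\Lambda}M\Big],$$
*with the following values.*

| | $\bar\iota$ | $\bar\kappa$ | $\Lambda$ |
|---|---|---|---|
| Budget $\rho_0$ | $K\log_2(2m_j)/M$ | $re^{2R\rho_0}/m_j$ | $K^2\rho_0+2K\sqrt{\rho_0M\ln(3m_j)}$ |
| Pure budget $\epsilon_0$ | $2KR\epsilon_0/M$ | $re^{R\epsilon_0}/m_j$ | $K\epsilon_0$ |

*Proof.* Write $X=X_{\le j}$, $A=X_{j+1}$, $W=X_{>j+1}$ and $\theta=y_j$. Then $X$ has $K$ coordinates and $A$ has $M$. Let $Z_i=\theta_{A_i}$.

**Step 1: replace the earlier levels.** Fix any value $x^\circ$ of $X$. Using the encoder and noise density selected by the true history $T_{j-1}$, define
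$$Y^\circ=F_j(x^\circ,A,W)+N_j,\qquad O=(T_{j-1},W,Y^\circ).$$
Condition on $(T_{j-1},W,X)$. The noise $N_j$ is then independent of $A$, and $Z$ is a function of $A$. By group privacy, Lemma 1 applies with $\rho'=K^2\rho_0$ or $\epsilon'=K\epsilon_0$, and with $|\mathcal A|\le m_j^M$. Averaging over the conditioning gives
$$H(Z\mid T_j,W)\ge H(Z\mid T_j,W,X)\ge H(Z\mid O,X)-3\Lambda.\tag{8}$$

**Step 2: bound the quantities in Lemma 2.** Given $(T_{j-1},W,A)$, the release $Y^\circ$ is independent of $X$. Hence
$$H(\theta\mid O,A)=m_j(1-\eta_j),\qquad I(X;O\mid A)=I(X;T_{j-1}\mid A,W,\omega).$$
This mutual information is at most $H(X)\le K\log_2(2m_j)$. Under a pure budget, composition and group privacy also bound it by $KR\epsilon_0/\ln2$. In both cases $\iota\le\bar\iota$.

Next fix $i$. The pointer $A_i$ is uniform on a set of size $s=m_j/r$. Let $Q_a$ be the law of $(O,A_{<i})$ given $A_i=a$, and let $Q$ be the average of these laws.

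Once the seed and the other coordinates are fixed, $O$ is an adaptive composition of $j\le R$ releases, each private with respect to $A_i$. Composition and joint convexity therefore give $D_2(Q_a\|Q)\le2R\rho_0$, or $D_2(Q_a\|Q)\le R\epsilon_0$ in the pure case. Since $\pi_i(a)=s^{-1}\,dQ_a/dQ$,
$$\mathbb E\|\pi_i\|_2^2=s^{-2}\sum_ae^{D_2(Q_a\|Q)}\le\bar\kappa .$$

**Step 3: take majorities.** The vector $y_{j+1}$ consists of the majorities of disjoint blocks of $Z$, each of odd length $r$. Every value of $y_{j+1}$ has exactly $2^{M-m_{j+1}}$ preimages. Thus
$$H(Z\mid T_j,W)\le H(y_{j+1}\mid T_j,W)+M-m_{j+1}.$$
Equivalently, $\eta_{j+1}\le r\,(1-H(Z\mid T_j,W)/M)$. Now apply (8) and Lemma 2. ∎

### B.4 Proof of Theorem 1

**Part 1, privacy.** Given the history, one edge changes at most one coordinate of one release, and changes it by at most one. The facts in Appendix A give the stated guarantees for the whole transcript.

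**Part 1, accuracy.** We use only that the noise is continuous and symmetric, with $\mathbb E|N_v|\le r^{1/4}$.

We first show that the parts stay balanced. Let $\beta_i$ and $\hat\beta_i$ be the averages of $y$ and $\hat y$ over part $i$ of $V_l$. Put $B_l=\sum_i(|\beta_i|+|\hat\beta_i|)$, so that $B_0=0$.

Condition on the edges and noise up to layer $l$. The pairs $(y_v,\hat y_v)$ for $v\in V_{l+1}$ are then independent and identically distributed. The $r$ true labels seen by $v$ are independent signs with means $\beta_i$, so their joint law is within total variation distance $\frac12\sum_i|\beta_i|$ of uniform. The conditional mean of $y_v$ therefore has absolute value at most $\sum_i|\beta_i|$. Since the noise is symmetric, the same holds for $\hat y_v$ with $\hat\beta_i$. Consequently
$$\mathbb EB_{l+1}\le r\Big(\mathbb EB_l+2\sqrt{r/m_{l+1}}\Big),$$
and so $\mathbb EB_l\le3r^{1/2-2L}\le1/r$ for all $l\le L$.

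Let $e_l$ be the expected fraction of errors in $V_l$, and put $x_l=e_l+r^{-1/2}$. For $v\in V_{l+1}$, let $S$ be its true sum and $\hat S$ its released sum. Under the same conditioning, $\hat S-N_v-S$ has mean at most $B_l$ in absolute value. Its variance is at most $4r$ times the fraction of errors in $V_l$. Hence
$$\mathbb E|\hat S-S|\le1/r+2\sqrt{re_l}+r^{1/4}\le4\sqrt{rx_l}.$$
A sum of $r$ uniform signs takes each value with probability at most $r^{-1/2}$. The comparison with uniform signs thus gives, for $t\ge1$,
$$\mathbb P(|S|\le t)\le(t+1)/\sqrt r+1/r\le3t/\sqrt r .$$

An error at $v$ requires $|S|\le t$ or $|\hat S-S|>t$. Take $t=\sqrt r\,x_l^{1/4}\ge1$. Markov's inequality gives $e_{l+1}\le7x_l^{1/4}$, so $x_{l+1}\le8x_l^{1/4}$. Starting from $x_0=r^{-1/2}$, we obtain
$$e_L\le8^{4/3}x_0^{4^{-L}}=16\,r^{-1/(2\cdot4^L)}.$$

**Part 2.** The task is the pointer model with $R=L-1$. Changing a coordinate deletes one edge and inserts another, so we may take $\rho_0=4\rho$. The assumption on $\rho$ gives $e^{2R\rho_0}\le r$ and $16\rho\le r$.

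In Lemma 3 we have $K\le2rm_j$ and $M=rm_j^3$. Therefore
$$\bar\iota\le\frac{2\log_2(2m_j)}{m_j^2},\qquad \bar\kappa\le\frac{r^2}{m_j},\qquad \frac{m_j}M\le\frac1{m_j^2},\qquad \frac\Lambda M\le\frac{r^2}{m_j}+2\sqrt{\frac{r^2\ln(3m_j)}{m_j}} .$$
Since $m_j\ge r^{6L}$ and $L\ge2$, the first three quantities are at most $Cr^{-4L}$, and the last is at most $Cr^{-2L}$. Lemma 3 gives
$$\eta_{j+1}\le r(\eta_j+Cr^{-L}).$$
After $L-1$ steps from $\eta_1=0$, we have $\eta_L\le C/r$. Inequality (2) completes the proof. ∎

### B.5 Proof of Theorem 2

**Step 1: upper bounds.** Divide the layers $1,\dots,L$ into at most $R$ consecutive blocks of at most $b+1$ layers, and process one block per round. Each node in the block releases, with noise, the estimated sign of its ancestor in the layer just before the block. It uses zero if it has no such ancestor. Its own estimate is the sign of the released value.

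Given the history, an edge affects only one round. In that round it changes at most $1+\Delta+\dots+\Delta^b\le2\Delta^b$ coordinates, each by at most one. Laplace noise of scale $1/\ln(2R)$ thus makes the transcript $2\Delta^b\ln(2R)$-DP. It flips each sign with probability $1/(4R)$, so each prediction fails with probability at most $1/4$. For $R=1$, standard Gaussian noise gives $\rho\le\Delta^{L-1}$ and error below $1/4$.

Alternatively, add noise to each entry of the adjacency matrix and round the result. With $\epsilon=4\ln n$ or $\rho=8\ln n$, each entry is wrong with probability at most $1/(2n^2)$. The graph is then recovered with probability at least $3/4$.

**Step 2: small parameters.** Consider any layering with a node in $V_1$ and two roots of opposite signs. Moving the node from one root to the other changes two edges. It also moves the probability of predicting $+1$ from at least $3/4$ to at most $1/4$. Thus $e^{2R\epsilon}\ge3$ in the pure case. In the Gaussian case, Pinsker's inequality gives $\sqrt{2\rho}\ge1/2$. So
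$$R\epsilon\ge1/2,\qquad \rho\ge1/8.\tag{9}$$
Put $d=\lfloor\Delta^b/(8R)\rfloor$. If $d<2$, then $\Delta^b<16R$, and (9) proves both lower bounds. From now on assume $d\ge2$. Then $b\ge1$ and $d\ge\Delta^b/(16R)$.

**Step 3: embed the pointer model.** Take
$$r=1,\qquad m_1=\lfloor n/(2\Delta^L)\rfloor\ge\sqrt n/4,\qquad m_{j+1}=dm_j .$$
Place level $j$ in layer $V_{1+(j-1)b}$. This is possible because $b=\lfloor(L-1)/R\rfloor$. Build a forest from the input as follows.

- Each node of level $1$ has its own two roots, of opposite signs. It is joined to the root that matches its input sign.
- Each node of level $j\le R$ is the top of a fixed complete $\Delta$-ary tree of depth $b-1$. Its $P=\Delta^{b-1}$ leaves are numbered and called *ports*.
- The nodes of level $j+1$ receive fixed port numbers, spread as evenly as possible. A node with number $p$ and pointer $u$ requests port $p$ of $u$.
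- Each port is joined to its first $\Delta$ requesters in a fixed order, and rejects any others.

The forest lies in $\mathcal G$. Layer $l\ge1$ has at most $m_1\Delta^{l-1}$ nodes, so there are at most $2m_1\Delta^L\le n$ nodes in total.

Changing one coordinate changes at most four edges. If deletions are performed first, all intermediate graphs lie in $\mathcal G$. We may therefore take $\epsilon_0=4\epsilon$.

A given node has at most $d/P\le\Delta/(8R)$ competitors for its port in expectation. By Markov's inequality, it is rejected with probability at most $1/(8R)$. Now fix a node of the last level. Its pointer ancestor in level $j+1$ is determined by $X_{>j+1}$, whereas rejections in that level are determined by $X_{j+1}$. By independence and a union bound, the node is connected to a root with probability at least $7/8$. In that event, its label in the forest equals its label in the pointer model.

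A mechanism that solves label propagation thus has accuracy at least $\frac34\cdot\frac78>\frac58$ in the pointer model. By (2),
$$\eta_{R+1}\ge1/32.\tag{10}$$

**Step 4: pure budgets.** In Lemma 3 we have $K\le2m_j$ and $M=dm_j$. Using (9),
$$\bar\iota\le\frac{16R\epsilon}d,\qquad \bar\kappa\le\frac{4e^{4R\epsilon}}{\sqrt n},\qquad \frac{m_j}M\le\frac{2R\epsilon}d,\qquad \frac\Lambda M\le\frac{8\epsilon}d .$$
Put $\xi=R\epsilon/d+e^{4R\epsilon}/\sqrt n$. Summing Lemma 3 over $j$ and using (10) gives $1/32\le CR(\xi^{1/4}+\xi)$. Hence $\xi\ge cR^{-4}$.

If the first term of $\xi$ is the larger, then $\epsilon\ge cd/R^5\ge c\Delta^b/R^6$. Otherwise,
$$\tfrac12\ln n\le4R\epsilon+4\ln R+C\le CR^2\epsilon,$$
where the last inequality uses (9). This proves the lower bound on $\epsilon_R^*$.

**Step 5: one Gaussian round.** Now $R=1$ and $b=L-1$. After an invertible affine change of coordinates determined by the seed, the noise is standard Gaussian. One edge then moves the encoder by at most $\sqrt{2\rho}$, so one coordinate moves it by at most $4\sqrt{2\rho}$.

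Write $X=X_1$, $A=X_2$ and $Z=y_2$. For each seed, put $\bar F(A)=\mathbb E_XF(X,A)$. Inequality (3) gives
$$\mathbb E\|F(X,A)-\bar F(A)\|_2^2\le8\rho m_1 .$$
Split the noise into independent $N',N''\sim\mathcal N(0,I/2)$. The release is the sum of
$$Y^\circ=\bar F(A)+N'\qquad\text{and}\qquad Y^\bullet=F(X,A)-\bar F(A)+N''.$$
Let $O=(\omega,Y^\circ)$. Comparing the conditional law of $Y^\bullet$ with $\mathcal N(0,I/2)$ gives
$$I(A;Y^\bullet\mid O,X)\le8\rho m_1/\ln2\le12\rho m_1 .$$
It follows that $H(Z\mid T_1)\ge H(Z\mid O,X)-12\rho m_1$.

The pair $(O,A)$ is independent of $X$, so Lemma 2 applies with $\eta=\iota=0$. Changing one pointer changes the law of $O$ by at most $64\rho$ in $D_2$. The calculation in Step 2 of Lemma 3 then gives $\kappa\le e^{64\rho}/m_1$. With (10), we obtain
$$\frac1{32}\le C\Big(\frac{e^{64\rho}}{\sqrt n}+\frac1d\Big)^{1/4}+\frac{12\rho}d .$$
Since $\rho\ge1/8$, this forces $\rho\ge cd$ or $\rho\ge c\ln n$. Finally, $d\ge\Delta^{L-1}/16$, which proves the lower bound on $\rho^*$. ∎

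## Appendix C. Some further remarks

**Approximate DP** Suppose that a Gaussian release is $(\epsilon,\delta)$-DP with $\delta\le1/4$. If its exact zCDP parameter is $\rho$, its privacy loss on a worst-case pair is $\mathcal N(\rho,2\rho)$. Hence $\delta\ge\frac12(1-e^{\epsilon-\rho})$, and so $\rho\le\epsilon+\ln2$. For Gaussian noise, our lower bounds on $\rho$ therefore transfer to $\epsilon$, up to this additive constant.

**Sampling** Dropout masks and sampling coins can be included in the seed. The lower bounds then apply to the budget before any amplification gained by hiding those coins.

**Mechanisms outside the model** Definition 2 requires the noisy value itself to be private. It therefore excludes report-noisy-max, where only the index of the maximum is protected. It also excludes noise whose scale depends directly on the graph, as in smooth sensitivity [2]. Some restriction of this kind is necessary, because Algorithm 1 is a single private release if arbitrary randomized computation is allowed within a round.
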